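# Finding Stationary Points under Sobolev Smoothness: Faster Trapping Algorithms and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Query bounds for nonconvex optimization usually assume that a derivative is controlled at every point. We ask what changes when it is only integrable. Suppose that $\nabla^k f\in L^q(\mathbb R^d)$. The Sobolev embedding gives smoothness of order $\nu=k-d/q$, and for $\nu>1$ known methods find an $\varepsilon$-stationary point with $O(\varepsilon^{-\nu/(\nu-1)})$ queries. We show that the governing order is the larger number $\sigma=k-(d-1)/q$.

In every fixed dimension, a deterministic algorithm needs only $O(\varepsilon^{-\nu/(\sigma-1)})$ gradients, or as many function values. This is optimal for deterministic gradient-only methods in every dimension. In sufficiently large fixed dimension it is optimal even for randomized methods that see all derivatives. In the plane, the randomized function-value complexity is $\widetilde\Theta(\varepsilon^{-\nu/\sigma})$, polynomially below the classical $\varepsilon^{-1}$.

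## 1 Introduction

An $\varepsilon$-stationary point of $f$ is a point $x$ with $\|\nabla f(x)\|\le\varepsilon$. Under Hölder smoothness of order $\nu>1$, regularization methods find one with $O(\varepsilon^{-\nu/(\nu-1)})$ evaluations of high-order derivatives [CGT19]. Zhou, Sugiyama and Suzuki [ZSS26] attain this rate from values alone or gradients alone, by a method they call trapping or descent. They also extend gradient-flow trapping [BM20, HZ23] to every order, with $O(\varepsilon^{-(d-1)})$ values.

These rates are sharp for Hölder classes in several regimes. Matching lower bounds are known for integer $\nu$ in high dimension [CDHS20], for deterministic gradient-only methods [CBS23, ZS26], and for Lipschitz gradients in the plane [HZ23]. Gradient descent was recently shown to be optimal in fixed dimension as well [GD26, FD26].

The algorithms of [ZSS26] use smoothness only to bound the error of a polynomial model on a ball or a separator. Such errors are naturally controlled by integrals of derivatives. The resulting Sobolev classes include the native spaces of polyharmonic splines and Matérn kernels.

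If $\|\nabla^kf\|_{L^q}\le1$, a bump of radius $r$ can have height of order $r^{\nu}$, where $\nu=k-d/q$. One hidden bump defeats a global minimizer, so $\nu$ governs global optimization [Nov88, Bul11]. A stationary point, however, can be checked, and an objective of bounded norm cannot be rough in many places.

**Question 1 (Integrability).** Is stationarity easier in a Sobolev class than its pointwise smoothness suggests?

The algorithm does not know where the rough places are. Without function values, it cannot even observe that a step has failed.

**Question 2 (Oracle).** Can gradients alone obtain the gain?

### 1.1 Our Results

Both answers are positive. Write $\sigma=\nu+1/q$.

| Algorithms | Dimension | Rate from pointwise order $\nu$ | Our results |
|---|---|---|---|
| randomized, values | $d=2$ | $O(\varepsilon^{-1})$ | $\widetilde\Theta(\varepsilon^{-\nu/\sigma})$ |
| randomized, values | $d\ge3$ | $O(\varepsilon^{-(d-1)})$ | $O(\varepsilon^{-(d-1)\nu/\sigma})$ |
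| deterministic, values | $d\ge1$ | $O(\varepsilon^{-\nu/(\nu-1)})$ | $O(\varepsilon^{-\nu/(\sigma-1)})$ |
| deterministic, gradients | $d\ge1$ | $O(\varepsilon^{-\nu/(\nu-1)})$ | $\Theta(\varepsilon^{-\nu/(\sigma-1)})$ |
| randomized, all derivatives | $d\ge1+\frac{25\sigma}{\sigma-1}$ | $O(\varepsilon^{-\nu/(\nu-1)})$ | $\Theta(\varepsilon^{-\nu/(\sigma-1)})$ |

**Random separators (Section 3).** The restriction of $f$ to a typical hyperplane has pointwise smoothness $\sigma$, so we place the separators of the trapping algorithm at random. For $\nabla^3f\in L^2(\mathbb R^2)$, this lowers the cost from $\varepsilon^{-1}$ to $\varepsilon^{-4/5}$.

**Descent with mileage (Section 4).** We store local models and refine each one after it has been used for a fixed total distance. For $q=2$ the accuracy exponent becomes $2\nu/(2\nu-1)$. It stays below $2$ as $\nu\downarrow1$, whereas the Hölder exponent diverges. A Hilbert-space variant has no dependence on $d$.

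**Lower bounds (Section 5).** Our hard functions are rough only near a curve. The Sobolev norm charges for the $(d-1)$-dimensional cross-section of that curve, which explains $\sigma=k-(d-1)/q$.

## 2 Preliminaries

Fix integers $d\ge1$, $k\ge2$ and a real $1\le q<\infty$. Put
$$\nu:=k-\frac dq,\qquad \sigma:=k-\frac{d-1}q,$$
and assume $\nu>1$. Constants $c,C$, and those in asymptotic notation, depend only on $d,k,q$.

**Function class.** We consider $f\in W^{k,q}_{\rm loc}(\mathbb R^d)$ with
$$\|\nabla^kf\|_{L^q(\mathbb R^d)}\le L,\qquad f(0)-\inf f\le\Delta .$$
Such functions are $C^1$. No bound on lower derivatives is assumed. By rescaling the argument and the values of $f$, the complexity depends only on
$$B:=L\Delta^{\nu-1}\varepsilon^{-\nu},$$
and it is nondecreasing in $B$. We assume $B\ge2$.

**Oracle models.** Answers are exact, and only queries are counted. Randomized algorithms have a fixed query budget and must succeed with probability at least $2/3$ on every objective. The *full oracle* returns the value and all derivatives. We use it only on $C^\infty$ instances.

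Let $3Q$ denote the cube concentric with $Q$ whose side is three times as long. The following standard estimates are derived in Appendix A.

**Lemma 2.1 (Local models).**

1. For a cube $Q$ of side $r$, either $O(1)$ values or $O(1)$ gradients determine a polynomial $P_Q$ with
$$\sup_{3Q}\|\nabla P_Q-\nabla f\|\le e_Q:=C_0r^{\nu-1}\|\nabla^kf\|_{L^q(3Q)} .$$
2. Let $U$ be a $(d-1)$-dimensional box with sides in $[2r/3,r]$. For $v\in W^{k,q}(U)$, $O(1)$ values determine a polynomial within $Cr^{\sigma}\|\nabla^kv\|_{L^q(U)}$ of $v$, uniformly on $U$.

## 3 Trapping with Random Separators

**Theorem 3.1 (Randomized trapping).** For $d\ge2$, a randomized algorithm finds an $\varepsilon$-stationary point with $O(B^{(d-1)/\sigma})$ function values.

The boundary invariant and pivot rule come from [HZ23, ZSS26], and the terminal step from [ZSS26]. We change only how separators are chosen and sampled.

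### 3.1 The Algorithm

We maintain a box $X_j$ with longest side $r_j$, a pivot $x_j\in X_j$ with known value, and the trapping function
$$\phi_j(y):=f(y)-f(x_j)+\eta_j\|y-x_j\|.$$
Initially $x_0=0$, $\eta_0=\varepsilon/4$, and $X_0$ is the cube of side $16\Delta/\varepsilon$ centered at $0$. Put
$$\alpha_j:=\frac1{(j+1)(j+2)},\qquad \delta_j:=\frac{\varepsilon\alpha_jr_j}{48},\qquad N_j:=\Big\lceil\Big(\frac{CLr_j^{\nu-1}}{\varepsilon\alpha_j^2}\Big)^{1/\sigma}\Big\rceil ,$$
with $C$ sufficiently large. While $C_0Lr_j^{\nu-1}>\varepsilon/8$, do the following.

1. Draw $u$ uniformly from $[1/4,1/3]$. Take the two slices of $X_j$ perpendicular to a longest side, each at distance $ur_j$ from one end.
2. Divide each side of each slice into $N_j$ equal parts, and apply Lemma 2.1(2) on every cell. Let $z$ minimize the resulting model of $\phi_j$, and query $f(z)$.
3. Set $x_{j+1}=z$ if $\phi_j(z)\le0$, and $x_{j+1}=x_j$ otherwise.
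4. Cut $X_j$ along the slice farther from $x_{j+1}$, keeping the part that contains $x_{j+1}$. Set $\eta_{j+1}=\eta_j+\varepsilon\alpha_j/4$.

After the loop, build $P_Q$ for a cube $Q\supseteq X_j$ of side $r_j$. Return a minimizer of $P_Q(y)+\frac{3\varepsilon}4\|y-x_j\|$ over $X_j$.

### 3.2 Proof of Theorem 3.1

Each cut multiplies a longest side by a factor in $[2/3,3/4]$. Hence all sides lie in $[2r_j/3,r_j]$, and comparing volumes gives $r_j\le\frac32r_0(3/4)^{j/d}$.

**Separator accuracy.** By Fubini's theorem, $f$ restricts to a $W^{k,q}$ function on almost every slice. The integral of $\|\nabla^kf\|^q$ over the two slices has conditional expectation at most $12L^q/r_j$. It is therefore at most $36L^q/(\alpha_jr_j)$, except with probability $\alpha_j/3$. Since $\sum_j\alpha_j=1$, these bounds all hold with probability at least $2/3$. On that event the model error is at most
$$C(r_j/N_j)^\sigma L(\alpha_jr_j)^{-1/q}\le\delta_j/2 .$$
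Thus $z$ minimizes $\phi_j$ over the slices to within $\delta_j$.

**Correctness.** We claim that $\phi_j>0$ on $\partial X_j$. For $j=0$ this follows from the gap bound. The triangle inequality gives
$$\phi_{j+1}(y)\ge\phi_j(y)-\phi_j(x_{j+1})+\tfrac{\varepsilon\alpha_j}4\|y-x_{j+1}\|,$$
where $\phi_j(x_{j+1})=\min\{0,\phi_j(z)\}$. The right side is positive on the old boundary. The new facet is at distance at least $r_j/6$ from $x_{j+1}$, so there the right side is at least $-\delta_j+2\delta_j>0$.

At termination, $\eta_j\le\varepsilon/2$ and $e_Q\le\varepsilon/8$. Hence on $\partial X_j$,
$$P_Q(y)-P_Q(x_j)+\tfrac{3\varepsilon}4\|y-x_j\|\ge\phi_j(y)>0 .$$
The returned minimizer is therefore interior. It satisfies $\|\nabla P_Q\|\le3\varepsilon/4$, and so $\|\nabla f\|\le\varepsilon$.

**Complexity.** During the loop, the quantity rounded up in $N_j$ is bounded below. Thus $N_j\le C\big(B(3/4)^{j(\nu-1)/d}\alpha_j^{-2}\big)^{1/\sigma}$, and $\sum_jN_j^{d-1}=O(B^{(d-1)/\sigma})$. ∎

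## 4 Trapping or Descent with Mileage

**Theorem 4.1 (Deterministic upper bound).** For every $d\ge1$, a deterministic algorithm finds an $\varepsilon$-stationary point with $O(B^{1/(\sigma-1)})$ gradient queries and no function values. The same bound holds with function values alone.

We use the dichotomy of [ZSS26], but at a radius so large that individual models may be wrong. Errors of distinct cubes can be summed by Hölder's inequality, as in the adaptive approximation of Birman and Solomjak [BS67].

The difficulty is that the iterates may cross one rough cube many times, incurring the same unobserved error on each visit. Refining at every visit could create too many cubes. We instead allow every model, whatever its size, the same total distance.

### 4.1 The Algorithm

To *test* a point $y$, estimate $\nabla f(y)$ to within $\varepsilon/8$, and accept if the estimate has norm at most $7\varepsilon/8$. This takes one gradient, or $O(1)$ values by Lemma 2.1(1) on a small enough cube. Acceptance implies $\|\nabla f(y)\|\le\varepsilon$. Rejection implies $\|\nabla f(y)\|>3\varepsilon/4$.

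Set $N:=B^{1/(\sigma-1)}$ and $h:=\Delta/(\varepsilon N)$. Start from $x=0$ and a partition of $\mathbb R^d$ into half-open grid cubes of side $h$. Each cube $Q$ has a *mileage* $\mu_Q$, initially zero. Splitting a cube replaces it by its $2^d$ dyadic children and makes no queries. Repeat the following.

1. Let $Q$ be the current cube containing $x$, and let $r$ be its side. Build and store $P_Q$, unless it is already stored.
2. Let $y$ minimize $P_Q(y)+\frac\varepsilon2\|y-x\|$ over $\|y-x\|\le r$.
3. **Descent.** If $\|y-x\|=r$, set $x\leftarrow y$ and add $r$ to $\mu_Q$. If now $\mu_Q=h$, split $Q$.
4. **Trap.** If instead $y$ is interior, test it. Return $y$ if it is accepted, and split $Q$ otherwise.

Since $h/r$ is an integer, no mileage exceeds $h$.

### 4.2 Proof of Theorem 4.1

**Correctness.** Every returned point has passed the test.

**Complexity.** Consider the end of any iteration that does not return. Let $n$ be the number of models built so far, and let $S$ be the sum of their error bounds $e_Q$. Suppose that $n_1$ cubes have been split in Step 3 and $n_2$ in Step 4.

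A cube of side $h$ is split on its first use, and every smaller cube is a child of a split cube. Therefore
$$n\le(2^d+1)(n_1+n_2).\tag{1}$$

In Step 4, optimality gives $\|\nabla P_Q(y)\|\le\varepsilon/2$. A rejection thus forces $e_Q>\varepsilon/4$, so
$$n_2\le4S/\varepsilon.\tag{2}$$

In Step 3, the model decreases by at least $\varepsilon r/2$ along a segment in $3Q$. Hence $f$ increases by at most $r(e_Q-\varepsilon/2)$. Summing over all moves,
$$-\Delta\le f(x)-f(0)\le\sum_Q\mu_Q\Big(e_Q-\frac\varepsilon2\Big)\le hS-\frac{\varepsilon hn_1}2.\tag{3}$$

Among dyadic cubes of one size, the enlargements $3Q$ cover almost every point at most $3^d$ times. Applying Hölder's inequality at each size gives
$$S\le C_0\sum_{i\ge0}(2^{-i}h)^{\nu-1}\,3^{d/q}L\,n^{1-1/q}\le CLh^{\nu-1}n^{1-1/q}.\tag{4}$$

Our choice of $h$ gives $\Delta/(\varepsilon h)=N$ and $Lh^{\nu-1}/\varepsilon=BN^{1-\nu}=N^{1/q}$. Combining (1)–(4),
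$$n\le CN+CN^{1/q}n^{1-1/q},$$
so $n=O(N)$. Each cube is used finitely often, so the algorithm terminates. It builds $O(N)$ models and makes at most one test per model. ∎

### 4.3 A Dimension-Free Variant

In a Hilbert space, orthogonality can replace (4), much as in the perceptron mistake bound. Let $\mathcal H$ be a Hilbert space of $C^1$ functions with continuous evaluation of values and gradients. Assume that, for some $\nu\in(1,2]$,
$$\|\nabla v(x)-\nabla v(y)\|\le\|v\|_{\mathcal H}\|x-y\|^{\nu-1}\qquad(v\in\mathcal H).$$

**Proposition 4.2.** Let $f=f_0+u$, where $f_0\in C^1$ is known, $\|u\|_{\mathcal H}\le L$, and $f(0)-\inf f\le\Delta$. Then $2+20B^{2/(2\nu-1)}$ value-and-gradient queries suffice, in any dimension.

*Proof.* Put $N=B^{2/(2\nu-1)}$ and $h=\Delta/(\varepsilon N)$, and query $x=0$. Use as the model $f_0$ plus the minimum-norm interpolant of all data on $u$. Repeatedly compute $y$ as in Step 2 with radius $h$, and query it. Return $y$ if it is $\varepsilon$-stationary. Otherwise move to $y$ if $f(y)\le f(x)-\varepsilon h/4$. There are at most $4N$ moves.

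In every other iteration, the change $v$ of the model vanishes at $x$ together with its gradient. Moreover, $v(y)>\varepsilon h/4$ or $\|\nabla v(y)\|>\varepsilon/2$. In both cases $\|v\|_{\mathcal H}\ge\varepsilon h^{1-\nu}/4$. The interpolants are projections of $u$ onto increasing subspaces, so these changes are orthogonal. Their number is at most $16(Lh^{\nu-1}/\varepsilon)^2=16N$. ∎

For the kernel $e^{-\|x-y\|^2/2}$, the hypothesis holds with $\nu=2$ after multiplying the norm by $\sqrt3$. This gives $O(\varepsilon^{-4/3})$ queries in every dimension. By contrast, pointwise bounds on derivatives of any fixed order cannot give a dimension-free rate below $\varepsilon^{-5/3}$ [Zho26].

## 5 Lower Bounds

**Theorem 5.1.** For sufficiently large $B$, finding an $\varepsilon$-stationary point requires:

1. $\Omega(B^{1/(\sigma-1)})$ queries for deterministic gradient-only algorithms, for every $d\ge1$;
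2. $\Omega(B^{1/\sigma}/\log^2B)$ queries for randomized algorithms with the full oracle, when $d=2$;
3. $\Omega(B^{1/(\sigma-1)})$ queries for randomized algorithms with the full oracle, when $d\ge1+25\sigma/(\sigma-1)$.

The last condition holds, for example, when $d\ge51$ and $\nu\ge2$. We have not optimized it.

For every large $\ell$, we construct instances with
$$\varepsilon=c,\qquad\Delta=C\ell,\qquad L=C\ell^{1/q},\qquad\text{so that } B\asymp\ell^{\sigma-1}.\tag{5}$$
The three claims then read $\Omega(\ell)$, $\Omega(\ell^{1-1/\sigma}/\log^2\ell)$ and $\Omega(\ell)$. For the last two, it suffices to treat deterministic algorithms on a random instance.

### 5.1 Deterministic Gradient-Only Algorithms

As in [CBS23], answer every query with the first basis vector $e_1$. Suppose that fewer than $\ell$ queries are made, where $\ell$ is an integer. Let $E$ consist of the queries and the output.

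Let $\omega(t)$ be the measure of the set of $s\le t$ lying within distance $2$ of the first coordinate of a point of $E$. Then $\omega$ is $1$-Lipschitz and $0\le\omega\le4\ell$. Put $J=\lceil\log_2\ell\rceil$. For $0\le j\le J$, mollify at radius $2^j$ to define:

- $\omega_j$, from the function $x\mapsto\omega(x_1)$;
- $\chi_j$, from the indicator of the $2^{j+1}$-neighborhood of $E$.

With $\omega_{J+1}:=0$, set
$$f:=\sum_{j=0}^J\chi_j\,(\omega_j-\omega_{j+1}).$$
For $0\le i\le k$, the $i$th derivative of the $j$th term is $O(2^{j(1-i)})$. The support of this term has volume $O(\ell2^{jd})$. Hence $|f|\le C\ell$ and
$$\|\nabla^kf\|_{L^q}\le C\ell^{1/q}\sum_j2^{-j(\nu-1)}\le C\ell^{1/q}.$$
Near $E$, every $\chi_j$ equals one and $f=\omega_0$. So $\nabla f=e_1$ on $E$. The answers were therefore truthful, and the output is not $\frac12$-stationary. This proves part 1. ∎

### 5.2 Wells and Passages

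Write $x=(t,z)\in\mathbb R\times\mathbb R^m$ with $m=d-1$, and call $t$ the time. Let $\theta$ be the smooth step equal to $0$ for $s\le0$, to $1$ for $s\ge1$, and to $(1+e^{1/s-1/(1-s)})^{-1}$ in between. Whenever a parameter changes over a time interval, it follows an affine copy of $\theta$.

Put $b(z):=\theta(2-2\|z\|)$. Since $\theta'\ge8\theta(1-\theta)$, we have $\|\nabla b\|\ge16b(1-b)$. Write $b_{\xi,r}(z):=b((z-\xi)/r)$. The function $-Db_{\xi,r}$ is a *well* with depth $D$, center $\xi$ and radius $r$. It is constant on its *floor* $\|z-\xi\|\le r/2$.

**Lemma 5.2 (Moving wells).** Let $G=t-A(t)-D(t)\,b_{\xi(t),r(t)}(z)$.

1. Suppose that $A'+D'=2$, $D\ge r$, $0\le-A'\le CD/r$ and $\|\xi'\|+|r'|\le C$. Then $\|\nabla G\|\ge c$.
2. Suppose that $\|\xi^{(i)}\|+|r^{(i)}|\le Cr^{1-i}$ for $1\le i\le k$, and $|D^{(i)}|\le CD_0r^{-i}$ for $0\le i\le k$. Then, at each time, $\nabla^k(Db_{\xi,r})$ has $L^q(dz)$ norm $O(D_0r^{-\sigma})$.

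In particular, a well of depth $O(\ell)$ and radius at least
$$w:=\ell^{1/\sigma}$$
contributes $O(1)$ per unit time to $\int\|\nabla^kf\|^q$.

**Definition 5.3 (Passage).** A *passage of length $\ell$ with exit $y$* is a smooth function $G$ on $[0,\ell]\times\mathbb R^m$ such that:

- $G$ agrees to infinite order with $t-(8\ell+2t)b_{0,w}$ at $t=0$, and with $t-(8\ell+2t)b_{y,w}$ at $t=\ell$;
- $G\ge t-(8\ell+2t)$, and $G=t$ for $\|z\|\ge\ell$;
- $\|\nabla G\|\ge c$ and $\mathcal N(G):=\sup_t\|\nabla^kG(t,\cdot)\|_{L^q}\le C$, with constants independent of $\ell$.

**Lemma 5.4 (Completion).** Every passage determines a smooth objective $f$ with parameters (5) and the following properties.

- Every $\varepsilon$-stationary point lies in the tube $\{t>\ell,\ \|z-y\|\le w\}$.
- A query outside this tube can be answered with one query to $G$ if $0\le t\le\ell$, and with none otherwise.

Both lemmas are proved in Appendix B. It remains to hide the exit.

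### 5.3 The Plane

Following [BM20], we let one well follow an unpredictable path. Such paths go back to [BPP98]. Our hierarchical drift is of the kind used in [HM98].

Choose $M=2^J\in(\ell/2w,\ell/w]$ and divide $[0,\ell]$ into $M$ equal intervals. Let the variables $U_{j,u}$ be independent and uniform on $[-1,1]$. The center $\xi$ starts at $0$, and during interval $s\in\{0,\dots,M-1\}$ it moves by
$$\frac w{4J}\sum_{j=0}^{J-1}U_{j,\lfloor s/2^j\rfloor}.$$
By Lemma 5.2, $G=t-(8\ell+2t)b_{\xi(t),w}$ is a passage. Set $\xi(t)=y$ for $t>\ell$.

The *index* of a query $(t,z)$ is $\lceil Mt/\ell\rceil$, clipped to $[0,M]$. A query of positive index *hits* if $|z-\xi(t)|\le w$. A miss reveals nothing else. Let $\mathcal F_i$ be generated by the variables used in the first $i$ intervals. For a query of index $i+a$ determined by $\mathcal F_i$, with $a\ge1$,
$$\Pr(\text{hit}\mid\mathcal F_i)\le20J/a.\tag{6}$$
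This is trivial for $a<5$. Otherwise the intervals $i,\dots,i+a-2$ contain a dyadic block of length $2^j\ge(a-1)/4$. Its variable is not in $\mathcal F_i$ and enters $\xi(t)$ with coefficient $w2^j/(4J)$. Conditioning on all other variables gives (6).

Maintain a frontier $i$, initially $0$, and reveal $\mathcal F_i$ to the algorithm. Put $\Lambda=80J^2$. After each query, apply two rules.

1. If the query hits beyond the frontier, advance the frontier to its index.
2. While some interval $(i,i+a]\subseteq(0,M]$ contains the indices of more than $a/\Lambda$ past queries, advance by the least such $a$.

Afterwards, all past queries beyond the frontier are misses, and the $u$th nearest is at least $u\Lambda$ ahead. The history is determined by $\mathcal F_i$ and the fact that these queries miss. By (6), their total hit probability given $\mathcal F_i$ alone is at most $\sum_{u\le M}20J/(u\Lambda)\le1/2$. Conditioning on the misses therefore at most doubles (6).

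Thus the first rule advances the frontier by at most $40J$ per query in expectation. The second advances it by at most $\Lambda$ for each query that it passes. Treat the output as one more query. By Lemma 5.4, success brings the frontier to $M$, so a successful algorithm with $n$ queries satisfies
$$\tfrac23M\le(n+1)(40J+80J^2).$$
Since $M\asymp\ell^{1-1/\sigma}$, this proves part 2. ∎

### 5.4 Nested Passages

To force a number of queries proportional to $\ell$, we nest passages. A long passage visits a sequence of hidden rooms, and the exit of each room is the exit of a shorter passage on its floor. The closest earlier results are the fixed-dimensional bounds of [GD26, FD26] for Lipschitz and Hölder gradients. We claim no priority for hiding paths at several scales. The additional requirement here is a bound on the Sobolev norm.

**Scales.** Put $\kappa:=(1-1/\sigma)/5$. Then $\kappa<1/5$, and the dimension hypothesis says $\kappa m\ge5$. To a length $\ell$ associate
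$$\tau=\ell^{1-\kappa},\qquad R=\ell^{1-2\kappa},\qquad g=\ell^{1-3\kappa},\qquad w=\ell^{1-5\kappa}.$$

Call a random passage *$n$-hard* if the following holds. Every algorithm that makes fewer than $n$ queries to it, and then lists $n$ points, lists one within distance $g$ of the exit with probability at most $1/\ell$.

**Proposition 5.5.** For every large $\ell$, there is an $n$-hard passage of length $\ell$ with $c\ell\le n\le\ell$. It equals $t$ for $\|z\|\ge2R$.

*Proof of Theorem 5.1(3).* Run an algorithm with fewer than $n$ queries on the completion, answering as though no query lies in the tube. List the $z$-components of its queries and its output. The simulation is exact until the tube is first entered. So if the true run succeeds, the list contains a point within $w\le g$ of the exit. This has probability at most $1/\ell$. ∎

**Construction.** Fix a large constant $\ell_*$. For $\ell\in[\ell_*,\ell_*^2]$, let a single well of radius $w$ and depth $8\ell+2t$ travel from $0$ to a uniform point of the ball of radius $R$. This passage is $1$-hard, because $(g/R)^m\le\ell^{-5}$.

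Given $\bar\ell>\ell_*^2$, put $K=\lceil\bar\ell^{\kappa/(1+\kappa)}\rceil$ and define $\ell$ by
$$\bar\ell=K(\ell+5\tau).$$
Bars denote the scales associated with $\bar\ell$. Asymptotically $K\sim\ell^\kappa$ and $\bar\ell\sim\ell^{1+\kappa}$. For large $\ell_*$ we therefore have $\ell\ge\ell_*$ and
$$w\le\bar w\le\ell^{1-4\kappa},\qquad 12R\le\ell^{-\kappa/2}\bar R,\qquad\bar R\le\tau,\qquad\bar\ell\le\ell^{6/5}.\tag{7}$$

Independently draw centers $c_1,\dots,c_K$ uniformly from the ball of radius $\bar R$, and passages $G_1,\dots,G_K$ of length $\ell$ with exits $y_i$. Put $p_0=0$, $p_i=c_i+y_i$ and $H(t)=8\bar\ell+2t$.

The passage $\bar G$ consists of $K$ blocks. Block $i$ has the six phases below. Phase 4 starts at a time $t_i$ and lasts $\ell$, and each other phase lasts $\tau$. In phases 3–5, $A$ is the constant $H(t_i)-8\ell\ge0$.

| Phase | $\bar G(t,z)$ | Changing parameter |
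|---|---|---|
| 1 | $t-Hb_{\xi,\bar w}$ | $\xi$ from $p_{i-1}$ to $c_i$ |
| 2 | $t-Hb_{c_i,r}$ | $r$ from $\bar w$ to $6R$ |
| 3 | $t-Ab_{c_i,6R}-(H-A)b_{c_i,r}$ | $r$ from $6R$ to $w$ |
| 4 | $t_i-Ab_{c_i,6R}+G_i(t-t_i,z-c_i)$ | none |
| 5 | $t-Ab_{c_i,6R}-(H-A)b_{p_i,r}$ | $r$ from $w$ to $\bar w$ |
| 6 | $t-Ab_{c_i,6R}-(H-A)b_{p_i,\bar w}$ | $A$ down to $0$ |

We call $-Ab_{c_i,6R}$ the *room*, and the other displayed well the *active well*.

**Why this is a passage.** Consecutive formulas agree to infinite order, and the exit is $p_K$. Also $\bar G\ge t-H$, and $\bar G=t$ for $\|z\|\ge2\bar R$.

By (7), centers and radii move at bounded speed, and the active well has depth at least its radius. The gradient bound follows phase by phase.

- In phases 1–2, Lemma 5.2(1) applies directly.
- In phase 3, it applies after deleting the room. Restoring the static, concentric room preserves $\partial_t\bar G$ and cannot decrease $\|\nabla_z\bar G\|$.
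- In phases 4–6, off the floor $\|z-c_i\|\le3R$, only the room is present and $\partial_t\bar G\ge1$.
- On that floor, phase 4 inherits the bound of $G_i$, and phases 5–6 satisfy Lemma 5.2(1). Here $|A'|\le C\bar\ell/\tau\le C\ell^{2\kappa}$, while the active well has $D/r\ge\ell^{4\kappa}$.

So the constant in the gradient bound does not deteriorate.

The active well has either depth $O(\bar\ell)$ and radius at least $\bar w$, or depth $O(\ell)$ and radius at least $w$. All radii are at most $\tau$, so Lemma 5.2(2) bounds its contribution by $C$. The room contributes $O((\bar w/R)^\sigma)=O(\ell^{-\kappa})$. Hence
$$\mathcal N(\bar G)\le\max\{C,\max_i\mathcal N(G_i)\}+C\ell^{-\kappa}.$$
Lengths grow at least geometrically along the recursion, so $\sum\ell^{-\kappa}$ is bounded. Therefore $\mathcal N$ is uniformly bounded.

**Why the costs accumulate.** A later room is unlikely to be found before the current exit. Appendix C makes this precise.

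**Lemma 5.6 (Accumulation).** If the $G_i$ are $n$-hard with $n\le\ell$, then $\bar G$ is $(K-2)n$-hard.

*Proof of Proposition 5.5.* The ratio $n/\ell$ starts at $\ell_*^{-2}$ or more. Each level multiplies it by $(1-2/K)/(1+5\ell^{-\kappa})=1-O(\ell^{-\kappa})$. The product of these factors is bounded away from zero. ∎

## 6 Conclusions and Future Work

Under Sobolev smoothness, the cost of stationarity is set by roughness along a curve. This replaces $k-d/q$ by $k-(d-1)/q$ in the exponents of both trapping and descent. Three questions remain open.

**Deterministic trapping.** In the plane, fixed separators give $O(\varepsilon^{-1})$ and random ones give $O(\varepsilon^{-\nu/\sigma})$. We do not know whether randomness is necessary.

**Intermediate dimensions.** The randomized complexity is undetermined between $d=3$ and the threshold of Theorem 5.1(3).

**Kernel classes.** We do not know whether the dimension-free exponent $4/3$ is optimal for the Gaussian kernel.

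## References

- [BM20] S. Bubeck, D. Mikulincer. How to trap a gradient flow. COLT 2020.
- [BPP98] I. Benjamini, R. Pemantle, Y. Peres. Unpredictable paths and percolation. *Ann. Probab.*, 1998.
- [BrS08] S. Brenner, L. R. Scott. *The Mathematical Theory of Finite Element Methods*. Springer, 2008.
- [BS67] M. Birman, M. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, 1967.
- [Bul11] A. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 2011.
- [CBS23] S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. ALT 2023.
- [CDHS20] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- [CGT19] C. Cartis, N. Gould, Ph. Toint. Universal regularization methods: varying the power, the smoothness and the accuracy. *SIAM J. Optim.*, 2019.
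- [FD26] Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
- [GD26] Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
- [HM98] O. Häggström, E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions. *Ann. Probab.*, 1998.
- [HZ23] A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. COLT 2023.
- [Nov88] E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.
- [Zho26] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.
- [ZS26] H. Zhou, T. Suzuki. On the complexity of finding stationary points of $p$-th order Hölder smooth functions in one dimension. arXiv:2610.16295.
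- [ZSS26] H. Zhou, M. Sugiyama, T. Suzuki. Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791.

## Appendix A: Proof of Lemma 2.1

We use two classical facts about a fixed cube $U$ [BrS08]. First, $W^{k,q}(U)$ embeds continuously in $C^i(\overline U)$ when $k-\dim(U)/q>i$. Second, by the Bramble–Hilbert lemma,
$$\inf_{\deg P<k}\|v-P\|_{W^{k,q}(U)}\le C\|\nabla^kv\|_{L^q(U)}.$$

Take $r=1$ and fix nodes that are unisolvent for polynomials of degree less than $k$. The values of such a polynomial at the nodes determine it, and its gradients there determine it up to a constant. Define $P_Q$ by applying a linear left inverse of the relevant evaluation map to the data.

Since $\nu>1$, the map $f\mapsto\nabla P_Q-\nabla f$ is bounded from $W^{k,q}(3Q)$ to $L^\infty(3Q)$. It annihilates polynomials of degree less than $k$. The Bramble–Hilbert lemma and rescaling give part 1.

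Part 2 follows in the same way from $v\mapsto P-v$ in dimension $d-1$. The bounded aspect ratio affects only the constant. ∎

## Appendix B: Wells and Completion

### B.1 Proof of Lemma 5.2

Write $\beta=b_{\xi,r}(z)$. Using $A'+D'=2$,
$$\partial_tG=1-2\beta-A'(1-\beta)-\Big\langle\nabla_zG,\ \xi'+r'\frac{z-\xi}r\Big\rangle .$$
The inner product has absolute value at most $C\|\nabla_zG\|$. Moreover, $\|\nabla_zG\|\ge16(D/r)\beta(1-\beta)$.

If $\beta\le1/4$, then $\partial_tG\ge\frac12-C\|\nabla_zG\|$. If $\beta\ge1/4$, then $(D/r)(1-\beta)\le\|\nabla_zG\|/4$. Since $D\ge r$, this gives
$$\partial_tG\le-1+(2+CD/r)(1-\beta)+C\|\nabla_zG\|\le-1+C'\|\nabla_zG\|.$$
In both cases $\|\nabla G\|\ge c$, which proves part 1.

For part 2, fix a time $t_0$ and rescale space and time by $r(t_0)$ about $(t_0,\xi(t_0))$. The rescaled center and radius, and $D/D_0$, have bounded derivatives at that time. The chain rule gives $\|\nabla^k(Db_{\xi,r})\|\le CD_0r^{-k}$. The cross-section has volume $O(r^m)$, and $k-m/q=\sigma$. ∎

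### B.2 Proof of Lemma 5.4

Extend $G$ to all times by
$$G=\begin{cases}t-(8\ell+2t)\,\theta(4+t/\ell)\,b_{0,r(t)},&t\le0,\\ t-(8\ell+2t)\,\theta(3-2t/\ell)\,b_{y,w},&t\ge\ell,\end{cases}$$
where $r(t)=w+(\ell-w)\theta(-t/\ell)$. Put $\rho(s)=\int_0^s\theta(u-2)\,du$ and
$$f(x):=G(x)+3\ell\,\rho(\|x\|/\ell).$$
The claim about answering queries is immediate.

**Gap and norm.** We have $t+3\ell\rho(\|x\|/\ell)\ge-3\ell$, $G\ge t-11\ell$ and $f(0)=-8\ell$. So the gap is at most $6\ell$.

Outside the times $[-4\ell,3\ell/2]$ we have $G=t$. Lemma 5.2(2) and Definition 5.3 thus give $\|\nabla^kG\|_{L^q}\le C\ell^{1/q}$. The $k$th derivative of the radial term is $O(\|x\|^{1-k})$ and vanishes for $\|x\|\le2\ell$. Its $L^q$ norm is $O(1)$, because $\nu>1$.

**Stationary points.** On the ball $\|x\|\le2\ell$ we have $\nabla f=\nabla G$. Its norm is at least $c$ for $t\le\ell$, by Lemma 5.2(1) and Definition 5.3. For $t>\ell$ it equals $e_1$ outside the tube.

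All wells with $t\ge-\ell$ lie strictly inside this ball. Hence on $\|x\|\ge2\ell$, the function $f/\ell$ is a fixed function of $x/\ell$. Its gradient does not vanish:

- on the sphere $\|x\|=2\ell$, this was just shown;
- outside the sphere, $\langle\nabla_zf,z\rangle>0$ whenever $z\ne0$;
- on the positive axis, $\partial_tf\ge1$;
- on the negative axis, $\partial_tf=1-D'-3\rho'\le-1$, where $D$ is the depth of the well.

For the last item, $D'$ and $\rho'$ are nonnegative, $D'=2$ for $t\ge-3\ell$, and $\rho'=1$ for $t\le-3\ell$. Finally, $\|\nabla f\|\ge2$ for $\|x\|\ge5\ell$. Compactness gives a positive lower bound independent of $\ell$. Choose $\varepsilon$ below all these constants. ∎

## Appendix C: Proof of Lemma 5.6

Fix a deterministic algorithm making fewer than $\bar n=(K-2)n\le\bar\ell$ queries. We run it in a game with stages $i=1,\dots,K-1$. In stage $i$, a query $(t,z)$ is handled by the first applicable rule.

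1. If $\|z-p_i\|\le g$, the stage ends and is called *short*. The query passes unanswered to the next stage.
2. If $t\le t_i+\ell$, it is answered truthfully.
3. Otherwise it is answered with every well omitted, except the room of block $i$.

A stage also ends once it has answered $n$ queries. If stage $K-1$ ends, the game aborts.

The game through stage $i$ is determined by $c_1,\dots,c_i$ and $G_1,\dots,G_i$. If the true run succeeds, then the game aborts, gives a wrong answer, or produces a list containing a point within $\bar g$ of $p_K$. We bound these three events.

**Aborting.** Condition on $c_1,\dots,c_i$ and $G_1,\dots,G_{i-1}$. Ignoring rule 1, we can generate the first $n$ queries of stage $i$ with fewer than $n$ queries to $G_i$. If the stage is short, one of the corresponding points $z-c_i$ is within $g$ of $y_i$. By hardness, this has conditional probability at most $1/\ell$.

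At most $K-3$ stages can answer $n$ queries each. Aborting therefore requires two short stages, and has probability at most $K^2\ell^{-2}\le\ell^{-8/5}$.

**Wrong answers.** Consider a query answered by rule 3 in stage $i$, so that $\|z-p_i\|>g$. Condition on $c_1,\dots,c_i$ and $G_1,\dots,G_i$. The later centers remain independent and uniform. The answer is wrong only if the query lies in the support of an omitted well.

- In phases 5–6 of block $i$, this is impossible, since $\bar w<g$.
- In phase 1 of block $i+1$, the well has center $(1-\lambda)p_i+\lambda c_{i+1}$, where $\lambda$ depends only on $t$. If $\lambda\bar R\le g/8$, it lies within $3g/8+\bar w<g$ of $p_i$ and is missed. Otherwise it is hit with probability at most $(8\bar w/g)^m$.
- At any later time, all wells lie within $6R$ of one point. This point is either $c_j$ with $j>i$, or $(1-\lambda)c_{j-1}+\lambda c_j$ with $j-1>i$. Some later center has coefficient at least $1/2$, so the hit probability is at most $(12R/\bar R)^m$.

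By (7), both probabilities are at most $\ell^{-\kappa m/2}\le\ell^{-5/2}$. So some answer is wrong with probability at most $\bar\ell\,\ell^{-5/2}\le\ell^{-13/10}$.

**A lucky list.** The whole game is independent of $c_K$ and $G_K$. Its list contains a point within $\bar g$ of $p_K=c_K+y_K$ with probability at most $\bar n(\bar g/\bar R)^m\le\bar\ell^{-4}$.

Since $\bar\ell\le\ell^{6/5}$, the three bounds sum to at most $1/\bar\ell$ when $\ell_*$ is large. ∎
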